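\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,float,algorithm,hyperref}
\usepackage[noend]{algpseudocode}
\floatname{algorithm}{Framework}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator{\osc}{osc}

\title{DP-Pop: Population-Based Hyperparameter Optimization\\ at the Privacy Cost of Random Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Population-based methods tune hyperparameters during training by copying promising checkpoints and discarding the others. They can be exponentially faster than random search. However, the model they return depends on every checkpoint they examined, and composition charges for all of them. The adaptive framework DP-HyPO avoids composition, but it adds at least $\log C$ to the privacy bound for a speedup of at most $C$. We show that the exponential speedup is available at the privacy cost of random search. Suppose only that one complete training run is $\eps$-differentially private. For any $\theta>0$, our framework DP-Pop is $((2+\theta)\eps,\delta)$-differentially private, whatever the population size, the number of generations and the fitness function. Whenever ordinary fitness-proportional selection has bounded variance, DP-Pop samples from the same target with polynomial overhead. For $\theta\ge1$ the overhead depends on $\delta$ as $\delta^{-O(1/\theta)}$, and we prove that this is necessary. We also show that the unmodified method can lose all privacy, and we extend the guarantee to DP-SGD.
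\end{abstract}

\section{Introduction}

Differential privacy (DP)~\cite{DMNS} limits what a trained model reveals about any one person. A released model is usually the best of many, so the guarantee has to cover hyperparameter optimization (HPO) as well as training.

For random search this is well understood. If one run is $\eps$-DP, the best of a suitably random number of independent runs is $(2+\theta)\eps$-DP, where $\theta$ is a parameter of the distribution of that number~\cite{LT,PS}. Random search is slow, however. If training has $L$ stages and each needs one correct binary choice, it takes about $2^L$ runs.

Wang, Gao, Zhang, Su and Shen~\cite{HyPO} asked whether private HPO can be adaptive without a large privacy cost. Their framework DP-HyPO allows any adaptive sampling distribution whose density stays between $c$ and $C$ times the prior, and it is $(2+\theta)(\eps+\log(C/c))$-DP. Each of its runs is at most $C$ times as likely to succeed as a random run. In the example above it therefore needs either exponentially many runs or a privacy bound linear in $L$.

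Without privacy, such problems are solved by a population. One trains many models for a stage, copies the good ones, discards the bad ones, and continues with new hyperparameters. This is the idea of population-based training~\cite{PBT}. When copies are made in proportion to a fitness, it is sequential Monte Carlo (SMC)~\cite{DelMoral}. The survivor has been compared with the whole population at every stage, so it can carry information from all the discarded models. This raises the question: \textit{Can we search with a population and pay only for the one training run that we release?} We prove that we can, up to the factor $2+\theta$ that random search already pays.

\subsection{Our Contributions}
\begin{itemize}
\item \textbf{We give a population-based framework with the privacy cost of random search.} DP-Pop is $((2+\theta)\eps,\delta)$-DP whenever one complete run is $\eps$-DP (Theorem~\ref{thm:main}). The guarantee has no adaptivity term. It needs no assumption that the population is large enough or that the search succeeds.

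\item \textbf{We prove that it keeps the exponential speedup.} The cost of DP-Pop is polynomial in the standard variance parameter of non-private SMC. With DP-SGD, its privacy loss is comparable to that of the exponentially longer random search that it replaces (Corollary~\ref{cor:approx}).

\item \textbf{We show that both a modification and an overhead are necessary.} Ordinary SMC can lose all privacy, even with a random population size (Proposition~\ref{prop:leak}). Any black-box method with privacy $(k\eps,\delta)$ needs about $\min\{2^L,1/\delta\}^{1/k}$ training steps (Theorem~\ref{thm:lower}). For $k\ge3$ this matches our dependence on $\delta$ up to the constant in the exponent.
\end{itemize}

\section{Preliminaries}

\subsection{Differential Privacy and Population-Based Optimization}

\begin{definition}[Differential privacy~\cite{DMNS}]
An algorithm $M$ is $(\eps,\delta)$-DP if $\P[M(D)\in E]\le e^{\eps}\,\P[M(D')\in E]+\delta$ for all neighboring datasets $D,D'$ and all events $E$. We write $\eps$-DP when $\delta=0$.
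\end{definition}

Training has $L$ stages. A \emph{checkpoint} $x=(x_1,\dots,x_t)$ records the first $t$ of them. The entry $x_t$ contains the hyperparameters used in stage $t$, the resulting model and its noisy score. Entries lie in a countable set. We write $|x|=t$ for the stage, $x_{\le s}$ for a prefix, $x^-=x_{\le t-1}$ for the parent, and $\varnothing$ for the empty checkpoint.

The data are accessed only through \emph{training steps}. A step takes a checkpoint $x$ that has already been produced and returns a random one-stage extension $y\sim P_D(\cdot\mid x)$. It may choose its hyperparameters from $x$ by any rule. A \emph{complete run} is $L$ consecutive steps from $\varnothing$, and $P_D(x)$ is the probability that it passes through $x$. Our only privacy assumption is that a complete run is $\eps$-DP:
\begin{equation}\label{eq:dp}
e^{-\eps}P_D(x)\le P_{D'}(x)\le e^{\eps}P_D(x)\qquad\text{for all $x$ and all neighboring $D,D'$.}
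\end{equation}
For example, this holds if stage $t$ is $\eps_t$-DP and $\sum_t\eps_t\le\eps$. We drop the subscript $D$ when it is clear.

A \emph{fitness} is a public function $G$ from checkpoints to $[0,1]$ with $G(\varnothing)=1$, such that $G(x^-)=0$ implies $G(x)=0$. Examples are a softmax weight of the current score, or the indicator that all tests so far were passed. For $|x|\le t$ define
\[
Z_t=\sum_{|y|=t}P(y)G(y),\qquad
\pi_t(x)=\frac1{Z_t}\sum_{|y|=t,\ y_{\le|x|}=x}P(y)G(y).
\]
The \emph{target} $\pi$ is the distribution $\pi_L$ on complete runs. It is $2\eps$-DP, and in general no better. Rejection sampling from independent runs produces it in $1/Z_L$ runs, which can be exponential in $L$.

\emph{Ordinary SMC} keeps $N$ checkpoints. At each stage it extends all of them and resamples $N$ times with probabilities proportional to $G(x)/G(x^-)$. It finally outputs a random member of the population. The population size it needs is measured by
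\begin{equation}\label{eq:kappa}
\kappa(D)=\max_{t\le L}\ \sum_{s=1}^{t}\ \sum_{|x|=s}\frac{\pi_t(x)^2}{P(x)G(x^-)/Z_{s-1}},
\end{equation}
with $0/0=0$, and $\kappa(D)=\infty$ if $Z_L=0$. The double sum, minus $t$, is the limit of $N$ times the relative variance of the SMC estimate of $Z_t$~\cite[Chapter~9]{DelMoral}. We use this fact only for interpretation. Each inner sum is at least $1$, so $\kappa(D)\ge L$. In the example of $L$ binary choices, with fitness $1$ until the first mistake and $0$ afterwards, $\kappa(D)=2L$ while $1/Z_L=2^L$.

\subsection{Related Work}

Liu and Talwar~\cite{LT} introduced selection from private candidates by random stopping. Papernot and Steinke~\cite{PS} added negative binomial repetition and R\'enyi DP bounds. Later work treats repeated selection and testing~\cite{CLNSS,CHU} and ex-post guarantees~\cite{Ghazi}. These methods can be applied stage by stage, but each application then commits to the checkpoints it releases and pays for each of them. DP-HyPO~\cite{HyPO} is the closest work to ours, since its choices may depend on unreleased results. Its recent extension to approximate DP~\cite{Syntheto} retains the term $\log(C/c)$.

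A related problem arises when a private distribution is sampled by a Markov chain. Published analyses pay for each step~\cite{Heikkila}, or assume convergence or structure on all datasets~\cite{Seeman,Bertazzi}. Similarly, SMC would be private if $\kappa(D)$ were small for every $D$. A black-box tuner cannot check this even for its own dataset, because $Z_t$ may be dominated by checkpoints that it never sees.

We borrow several ideas. Independent branching as a search method appears in~\cite{AV}. Lyons~\cite{Lyons} related survival probabilities on trees to electrical conductance, and our Lemma~\ref{lem:rec} is an exact instance of that relation, combined with Rayleigh monotonicity. Our test follows propose-test-release~\cite{DL}. Our last phase uses the random stopping of~\cite{LT} and the negative binomial distribution as in~\cite{PS}. The main new ingredient is a way to control the population with $L$ data-dependent numbers that are never released, and whose sensitivity does not grow with $L$.

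\section{DP-Pop: A Framework for Private Population-Based Optimization}

The first thing to try is ordinary SMC with a random population size, in analogy with~\cite{LT,PS}. This fails.

\begin{proposition}\label{prop:leak}
Fix $\eps>0$. For every even $L$ and every distribution of $N$ on $\{L,L+1,\dots\}$, there are a fitness and laws $P_D,P_{D'}$ satisfying \eqref{eq:dp} with the following properties. The two targets are identical, but the outputs of ordinary SMC have total variation distance $1-o(1)$ as $L\to\infty$.
\end{proposition}

\subsection{DP-Pop Framework}

DP-Pop replaces resampling by independent branching. A checkpoint reproduces according to its fitness, measured against a \emph{baseline} $\tau_t$ that plays the role of $\log Z_t$.

\paragraph{Families.} Fix a depth $t$, baselines $\tau_0=0,\tau_1,\dots,\tau_{t-1}$, a rate $\mu>0$ and a small probability $r$. Set
\[
w(x)=G(x)e^{-\tau_{|x|}}\ \text{ if }|x|<t,\qquad w(x)=\mu G(x)\ \text{ if }|x|=t,\qquad w(\varnothing^-)=1 .
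\]
A \emph{family} starts with one particle at $\varnothing$. A particle at $x$ has a geometric number of offspring, on $\{0,1,\dots\}$, with mean $m(x)=w(x)/w(x^-)$.
\begin{itemize}
\item If $|x|=t$, each offspring is a \emph{mark} on $x$.
\item If $|x|<t$, each offspring is an \emph{alarm} with probability $r$. Otherwise it is a new particle, obtained by a training step from $x$.
\end{itemize}
Offspring are generated one at a time, depth first, and growth stops at the first alarm. A family thus takes at most $1/r$ steps in expectation on any dataset. Let $F_t(\mu)$ be the probability that it contains a mark or an alarm.

One family gives a sample from $F_t$ for all $\mu$ at once. Grow it to depth $t$ without marks. If an alarm occurs, set $\xi=0$. Otherwise let $\xi$ be the minimum of $\omega\, w(x^-)/G(x)$ over the particles $x$ at depth $t$, where each particle has an independent $\omega$ with $\P[\omega\le v]=v/(1+v)$. An empty minimum is $\infty$. Then $\P[\xi\le\mu]=F_t(\mu)$.

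\paragraph{Baselines.} Let $\widehat F_t$ be the empirical distribution function of $n$ independent copies of $\xi$, and define
\begin{equation}\label{eq:z}
z_t(u)=u-\log\inf\{\mu>0:\widehat F_t(\mu)\ge e^u\}\in[-\infty,\infty].
\end{equation}
If $\kappa(D)$ is small, then $F_t(\mu)\approx\mu Z_t$ over a wide range of $\mu$, so $z_t(u)\approx\log Z_t$ over a long interval of $u$. We take $\tau_t$ to be the average of $z_t$ over such an interval.

The reason for averaging is that a change in the \emph{earlier} baselines acts on $z_t$ only like a shift of its argument. A shift barely changes the average of a nearly flat function. Differences between neighboring datasets therefore do not accumulate over the stages. Unlike $\kappa(D)$, flatness can be observed, and one private test checks it for all stages.

\paragraph{Challenges.} A marked run is released only if it faces little competition from its relatives. A \emph{challenge} of a complete run $x$ grows fresh descendants of a particle at each prefix $x_{\le0},\dots,x_{\le L}$, stopping at the first mark or alarm. The run \emph{passes} if there is none.

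\paragraph{Parameters.} The inputs are $\eps,\theta>0$, numbers $\delta,\alpha\in(0,\frac12]$, a variance budget $\kappa\ge L$, and a floor parameter $H\in(0,\infty]$. The choice $H=\infty$ suffices until Section~\ref{sec:app}. Set
\begin{equation}\label{eq:par}
\begin{gathered}
\varphi=\frac{\theta}{17},\quad \eta=\min\{\varphi,\tfrac13\},\quad d=(2+3\eta)\eps,\quad
J=2+2\Big\lceil\frac{\log(2/\delta)}{\varphi\eps}\Big\rceil,\quad K=1+3J\eps,\\
A=\frac{3K}{\eta},\qquad B=\frac{12e^{6\eps}}{\eta}\Big(\frac{16e^{K+2}}{\alpha\delta}\Big)^{1/\varphi},\qquad
p=\frac1{27\kappa}\min\Big\{\frac{\alpha}{1+\varphi B},\,e^{-A-K}\Big\},\\
\gamma=\frac{\alpha p}{4},\qquad r=\frac{pe^{-K}}{12L},\qquad
\zeta=\frac{pe^{-K}}{2}\min\{\eta\eps,\tfrac14\},\qquad n=\Big\lceil\frac{\log(8L/\delta)}{2\zeta^2}\Big\rceil .
\end{gathered}
\end{equation}
For $0\le j\le J$ let $I_j=[\log p-jd,\ \log p+A+jd]$. Write $\osc(z;I)=\sup_Iz-\inf_Iz$, taken to be $\infty$ unless $z$ is finite on $I$.

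\begin{algorithm}[H]
\caption{DP-Pop}\label{alg}
\begin{algorithmic}
\State \textit{Calibration.} Set $\tau_0=0$
\For{$t=1$ to $L$}
  \State Grow $n$ fresh families of depth $t$ and compute $z_t$ by \eqref{eq:z}
  \State Let $W_t$ be the largest $j\in\{0,\dots,J\}$ with $\osc(z_t;I_j)\le K-3j\eps$
  \State If there is no such $j$, \Return $\bot$
  \State Set $\tau_t=\max\{-H,\ \frac1A\int_{I_0}z_t(u)\,du\}$
\EndFor
\State \textit{Test.} Let $W=\min_tW_t$ and $g(W)=1/(1+e^{-\varphi\eps(W-J/2)})$
\State With probability $1-g(W)$, \Return $\bot$
\State \textit{Selection.} Use depth $L$ and rate $\mu=pe^{-\tau_L}$
\Loop
  \State With probability $\gamma/(1+\gamma)$, \Return $\bot$
  \State Grow a fresh family, stopping at the first mark or alarm
  \If{it stopped at a mark on $x$}
    \State Draw a negative binomial $R$ with $\E[y^R]=(1+B(1-y))^{-\varphi}$
    \State If $x$ passes $R$ independent challenges, \Return $x$
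  \EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

Only the returned value is released. As in~\cite{LT,PS,HyPO}, the number of steps stays hidden. We can now state our main result.

\begin{theorem}\label{thm:main}
For every $L$ and every fitness $G$, DP-Pop has the following properties.
\begin{enumerate}
\item[(a)] \emph{Privacy.} If one complete run is $\eps$-DP, then DP-Pop is $((2+\theta)\eps,\delta)$-DP.
\item[(b)] \emph{Utility.} If $\kappa(D)\le\kappa$ and $\min_tZ_t\ge e^{-H}$, the output is within total variation distance $\alpha+\delta$ of the target $\pi$.
\item[(c)] \emph{Cost.} On every dataset, the expected number of training steps is at most
\[
Q:=\frac1r\Big(Ln+\frac{1+\varphi B}{\gamma}\Big)\le
\Big(\frac{\kappa(1+\theta)\log(2/\delta)}{\min\{\eps,1\}}\Big)^{O(1)}
\Big(\frac{e^{\eps}}{\alpha}\Big(\frac2\delta\Big)^{1/\theta}\Big)^{O(1+1/\theta)},
\]
where the implied constants are absolute.
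\end{enumerate}
\end{theorem}

The key step is Lemma~\ref{lem:base}, which shows that all baselines move by only about $\eps$ between neighboring datasets, unless both executions are almost sure to return $\bot$. All proofs are in Appendix~\ref{app}.

For fixed $\theta$ and bounded $\eps$, the cost is polynomial in $\kappa$, $1/\eps$, $1/\alpha$ and $1/\delta$. Taking $\theta=\log(1/\delta)$ makes it polynomial in $\log(1/\delta)$ instead. A wrong guess of $\kappa$ can harm utility but cannot harm privacy.

\subsubsection{Random Search and Validation Scores as Special Cases}

Let $L=1$ and let $G$ indicate that the score exceeds a threshold. Then $\kappa(D)=1/Z_1$, and the target is one run conditioned on success. Up to $\delta$, Theorem~\ref{thm:main}(a) is then the privacy guarantee of the thresholding algorithm of~\cite{LT}. The theorem says that the same guarantee holds after any number of rounds of selection.

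The proof of privacy uses \eqref{eq:dp} only to compare the products $P(x)G(x)$ and $P(x)G(x^-)$ between datasets. The fitness may therefore use exact validation scores. If $\log G$ has sensitivity $\eps_G$, the theorem holds with $\eps+\eps_G$ in place of $\eps$, although $G$ is evaluated on the whole population at every stage.

\subsection{The Dependence on $\delta$ Is Necessary}

A \emph{black-box tuner} is any algorithm that knows $L$, $G$ and $\eps$ and accesses the data only through training steps.

\begin{theorem}\label{thm:lower}
Suppose that a black-box tuner is $(k\eps,\delta)$-DP whenever one complete run is $\eps$-DP. Suppose also that whenever $\kappa(D)\le2L$, it takes at most $Q\ge1$ steps in expectation and its output is within total variation distance $1/2$ of $\pi$. Then
\[
Q\ \ge\ \frac{1}{4e^{\eps}(L+1)}\Big(\frac18\min\Big\{2^L,\frac{k\eps}{\delta}\Big\}\Big)^{1/k}.
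\]
\end{theorem}

In particular, pure DP with a constant multiplier requires exponentially many steps in this model. For $k=2+\theta\ge3$, Theorems~\ref{thm:main} and~\ref{thm:lower} show that the optimal exponent of $1/\delta$ is $\Theta(1/k)$.

\section{Application: DP-Pop with DP-SGD and Softmax Selection}\label{sec:app}

Let each stage be a segment of DP-SGD~\cite{Abadi} with its own learning rate and clipping norm, followed by a noisy score $q(x)\in[0,1]$. Take $G(x)=e^{-\beta(1-q(x))}$ for $x\neq\varnothing$. Then $Z_t\ge e^{-\beta}$, so we may set $H=\beta$. Directly from the definition of $\pi$,
\[
\pi\big(q\le q^*-v\big)\le \frac{e^{-\beta v}}{P(q\ge q^*)}\qquad\text{for all $q^*$ and all $v>0$}.
\]
The target thus competes with scores that random search needs $e^{\Theta(\beta)}$ runs to reach.

DP-SGD is not purely private, so we need the following extension.

\begin{corollary}\label{cor:approx}
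If one complete run is $(\eps,\delta_0)$-DP and $H<\infty$, then DP-Pop is $((2+\theta)\eps,\delta')$-DP with
\[
\delta'=\delta+\big(1+e^{(2+\theta)\eps}\big)\,Qe^{H}\delta_0 .
\]
Parts (b) and (c) of Theorem~\ref{thm:main} are unchanged.
\end{corollary}

Suppose that a complete run satisfies $\rho$-zero-concentrated DP with $\rho\le1$. Then it is $(\eps,\delta_0)$-DP with $\delta_0=e^{-(\eps-\rho)^2/(4\rho)}$ for every $\eps\ge\rho$~\cite{BS}. Taking $\theta=1$ and $\eps$ large enough that $\delta'\le2\delta$ gives a total privacy parameter of
\[
O\Big(\sqrt{\rho\,\big(\beta+\log\tfrac{\kappa}{\alpha\delta\rho}\big)}\Big).
\]
Up to the terms inside the logarithm, this is the order of the bound in~\cite{PS} for random search with $e^{\beta}$ runs. Composition over a population of size $\kappa$ gives order at least $\sqrt{\rho\kappa\log(1/\delta)}$. When $\log\kappa\ll\beta\ll\kappa$, DP-Pop is therefore faster than random search and more private than composition.

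\section{Conclusion}

A population-based search can be exponentially faster than random search and still have the same privacy multiplier. The only privacy assumption is on a single complete run, and the overhead relative to non-private SMC is polynomial.

Three questions remain. First, our constants are large, so the result shows what is possible and is not yet a practical implementation. Second, we treat selection in proportion to fitness, whereas many implementations of population-based training select by rank. Third, our negative results use the full generality of \eqref{eq:dp}. Pure DP may be attainable when each stage has its own fixed privacy budget.

\appendix
\section{Proofs of the Technical Results}\label{app}

\subsection{Proof of the Main Result}

Primes denote quantities computed on $D'$. Put $\Delta=(2+2\eta)\eps$, so that $d=\Delta+\eta\eps\le3\eps$. Since $Jd\le K$, the choices \eqref{eq:par} give
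\begin{equation}\label{eq:range}
pe^{-K}\le e^u\le\frac1{27\kappa}\qquad\text{for all }u\in I_J .
\end{equation}
We set $W=-1$ if calibration returns $\bot$.

Call an outcome of the calibration phase \emph{accurate} if $\sup_\mu|\widehat F_t(\mu)-F_t(\mu)|\le\zeta$ at every stage it executes. Here $F_t$ is defined from that outcome's own earlier baselines. The Dvoretzky--Kiefer--Wolfowitz inequality~\cite{Massart} says that an empirical distribution function of $n$ samples has uniform error above $\zeta$ with probability at most $2e^{-2n\zeta^2}$. Each stage uses fresh families, so calibration is accurate with probability at least $1-\delta/4$ on every dataset.

Fix a depth $t$, baselines and a rate $\mu$. Let $a(x)=P(x)w(x^-)$. We consider only checkpoints with $|x|\le t$ and $a(x)>0$, since no others can occur. Under \eqref{eq:dp}, this set is the same for $D$ and $D'$. Define, backwards from depth $t$,
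\begin{equation}\label{eq:rec}
Y(x)=\begin{cases}\mu P(x)G(x),&|x|=t,\\[2pt]
\sum_{y:\,y^-=x}\big(r\,a(y)+(1-r)U(y)\big),&|x|<t,\end{cases}
\qquad U(x)=\frac{a(x)Y(x)}{a(x)+Y(x)} .
\end{equation}

\begin{lemma}\label{lem:rec}
(i) A particle at $x$ has a mark or alarm among its descendants with probability $U(x)/a(x)$. In particular $F_t(\mu)=U(\varnothing)$.

(ii) If a second system has $a'\le e^{\Delta}a$ everywhere and $Y'\le e^{\Delta}Y$ at depth $t$, then $Y'\le e^{\Delta}Y$ and $U'\le e^{\Delta}U$ everywhere.
\end{lemma}

\begin{proof}
(i) Let $v(x)$ be the probability that a given offspring of $x$ is, or has as a descendant, a mark or an alarm. We show by backward induction that
\begin{equation}\label{eq:mv}
m(x)v(x)=Y(x)/a(x).
\end{equation}
This gives the claim at $x$, because the geometric number of offspring contains such an offspring with probability $mv/(1+mv)=U/a$.

At depth $t$ we have $v=1$, and \eqref{eq:mv} is immediate. It is also immediate if $w(x)=0$. Otherwise, the induction hypothesis gives
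\[
v(x)=\sum_yP(y\mid x)\big(r+(1-r)U(y)/a(y)\big).
\]
Multiplying by $P(x)w(x)$ and using $a(y)=P(x)w(x)P(y\mid x)$ yields $P(x)w(x)v(x)=Y(x)$, which is \eqref{eq:mv}.

(ii) Both maps in \eqref{eq:rec} are nondecreasing in each argument and homogeneous of degree one. The claim follows by backward induction.
\end{proof}

Part (ii) loses nothing with the depth. We use it to compare the baselines.

\begin{lemma}\label{lem:base}
Assume \eqref{eq:dp}, and take any accurate calibrations on $D$ and $D'$. If $W\ge1$, then $W'\ge W-1$ and $|\tau_t-\tau'_t|\le(1+2\eta)\eps$ for all $t$.
\end{lemma}

\begin{proof}
We use induction on $t$. Suppose that both calibrations reach stage $t$ and that the bound holds for the earlier baselines. Then $e^{-\Delta}a\le a'\le e^{\Delta}a$. If $D$ uses rate $\mu$ and $D'$ uses rate $\mu e^{\Delta-\eps}$, then $Y'\le e^{\Delta}Y$ at depth $t$. By Lemma~\ref{lem:rec},
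\[
F'_t(\mu e^{\Delta-\eps})\le e^{\Delta}F_t(\mu)\qquad\text{for all }\mu>0 .
\]
Let $u-d\in I_J$ and suppose that $\widehat F'_t(\mu e^{\Delta-\eps})\ge e^u$. Accuracy gives
\[
\widehat F_t(\mu)\ge e^{u-\Delta}-2\zeta\ge e^{u-d}.
\]
The last step holds because $e^{u-\Delta}-e^{u-d}\ge\eta\eps\,e^{u-d}\ge2\zeta$, by \eqref{eq:range}. Taking infima over $\mu$ in \eqref{eq:z}, we obtain
\[
z'_t(u)\le z_t(u-d)+d+\eps-\Delta=z_t(u-d)+(1+\eta)\eps .
\]
The same argument applies with the datasets exchanged. Hence, with $j=W_t\ge1$,
\begin{equation}\label{eq:shift}
z_t(u+d)-(1+\eta)\eps\ \le\ z'_t(u)\ \le\ z_t(u-d)+(1+\eta)\eps\qquad\text{for all }u\in I_{j-1}.
\end{equation}
For these $u$ we have $u\pm d\in I_j$. Therefore
\[
\osc(z'_t;I_{j-1})\le\osc(z_t;I_j)+2(1+\eta)\eps\le K-3(j-1)\eps .
\]
So calibration on $D'$ does not stop at stage $t$, and $W'_t\ge W_t-1$.

Now average \eqref{eq:shift} over $I_0$. The integrals of $z_t$ over $I_0$ and over $I_0\pm d$ differ by the difference of two integrals over subintervals of $I_1$ of length $d$. This is at most $d\cdot\osc(z_t;I_1)\le dK$ in absolute value. The averages of $z_t$ and $z'_t$ over $I_0$ thus differ by at most
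\[
(1+\eta)\eps+dK/A\le(1+2\eta)\eps .
\]
Taking the maximum with $-H$ does not increase the difference.
\end{proof}

We turn to the selection phase, where $t=L$ and $\mu=pe^{-\tau_L}$. For a complete run $x$ define
\[
h(x)=\sum_{s=0}^L\log\Big(1+\frac{Y(x_{\le s})}{a(x_{\le s})}\Big),\qquad
f(x)=(1-r)^L\,e^{-h(x)}\big(1+B(1-e^{-h(x)})\big)^{-\varphi}.
\]
Let $\nu(x)=P(x)G(x)f(x)$ and $\nu(\bot)=\gamma/\mu$. Write $|\nu|$ for the total mass of $\nu$.

\begin{lemma}\label{lem:law}
The output of the selection phase has law $\bar\nu=\nu/|\nu|$.
\end{lemma}

\begin{proof}
Consider a particle at $x$ with $|x|<L$, and abbreviate $m=m(x)$ and $v=v(x)$. Each further offspring exists with probability $b=m/(1+m)$. The expected number of offspring that are started before any mark or alarm appears among the descendants of this particle is
\[
\sum_{i\ge0}\big(b(1-v)\big)^i\,b=\frac{m}{1+mv}.
\]
Each of them is a particle at $y$ with probability $(1-r)P(y\mid x)$. At depth $L$, a mark occurs with probability $m/(1+m)$, which is the same expression with $v=1$.

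Multiply these factors along a complete run $x$. The means $m$ telescope to $\mu G(x)$. By \eqref{eq:mv}, the family stops at a mark on $x$ with probability $(1-r)^L\mu P(x)G(x)e^{-h(x)}$.

By Lemma~\ref{lem:rec}(i), $x$ passes one challenge with probability $e^{-h(x)}$. It passes all $R$ with probability $(1+B(1-e^{-h(x)}))^{-\varphi}$. Each iteration of the loop therefore returns an outcome $o$, whether a run or $\bot$, with probability $\mu\nu(o)/(1+\gamma)$. The iterations are independent, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:sel}
Assume \eqref{eq:dp}, and take accurate calibrations with $W,W'\ge1$. Let $\eps_1=(1+2\eta+6\varphi)\eps$. Then $\bar\nu(E)\le e^{2\eps_1}\bar\nu'(E)+\delta/2$ for every event $E$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:base}, the ratios $a'/a$, and the ratios $Y'/Y$ at depth $L$, lie in $[e^{-\Delta},e^{\Delta}]$. Lemma~\ref{lem:rec}(ii) gives $Y'/a'\le e^{6\eps}Y/a$ everywhere. The functions $\log(1+y)$ and $1-e^{-y}$ are increasing, concave and zero at zero. Hence
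\[
h'\le e^{6\eps}h,\qquad 1-e^{-h'}\le e^{6\eps}(1-e^{-h}).
\]
Let $h_0=\eta e^{-6\eps}/6$. If $h(x)\le h_0$, then $h'(x)-h(x)\le6\eps e^{6\eps}h_0=\eta\eps$, so
\[
\nu(x)\le e^{\eps+\eta\eps+6\varphi\eps}\,\nu'(x)\le e^{\eps_1}\nu'(x).
\]
Also $\nu(\bot)=\gamma e^{\tau_L}/p\le e^{\eps_1}\nu'(\bot)$, by Lemma~\ref{lem:base}.

Next we bound the mass of the runs with $h>h_0$. The point $u=\log p+K+1$ lies in $I_0$. Since $\osc(z_L;I_0)\le K$, we have $z_L(u)\le\tau_L+K$. The infimum in \eqref{eq:z} is therefore at least $e\mu$, which implies $\widehat F_L(\mu)<e^u$. By accuracy, $F_L(\mu)\le pe^{K+2}$.

A family stops at a mark with probability at most $F_L(\mu)$. A run with $h>h_0$ has $1-e^{-h}\ge h_0/2$, so it passes all its challenges with probability at most $(Bh_0/2)^{-\varphi}$. By the choice of $B$,
\[
\nu\{x:h(x)>h_0\}\le\frac{pe^{K+2}}{\mu}\Big(\frac{Bh_0}{2}\Big)^{-\varphi}=\frac{\alpha\delta p}{16\mu}=\frac\delta4\,\nu(\bot).
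\]
Thus $\nu(E)\le e^{\eps_1}\nu'(E)+\frac\delta4|\nu|$ for every $E$. Exchanging the datasets and taking $E$ to be everything gives $(1-\frac\delta4)|\nu'|\le e^{\eps_1}|\nu|$. Together these yield $(1-\frac\delta4)\bar\nu(E)\le e^{2\eps_1}\bar\nu'(E)+\frac\delta4$, which implies the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Fix an event $E$ and accurate calibrations on $D$ and $D'$. Let $M$ and $M'$ be the conditional probabilities that the output lies in $E$. We claim that
\begin{equation}\label{eq:cond}
M\le e^{(2+\theta)\eps}M'+\delta/2 .
\end{equation}
If $\min\{W,W'\}\le0$, then $\max\{W,W'\}\le1$ by Lemma~\ref{lem:base}. Since $g(1)\le\delta/2$, both executions return $\bot$ with probability at least $1-\delta/2$, and \eqref{eq:cond} holds.

Otherwise Lemma~\ref{lem:base} gives $|W-W'|\le1$. Both $g$ and $1-g$ then change by a factor of at most $e^{\varphi\eps}$. We have $M=g(W)\bar\nu(E)+(1-g(W))\mathbf 1[\bot\in E]$. So Lemma~\ref{lem:sel} gives \eqref{eq:cond}, because
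\[
2\eps_1+\varphi\eps=(2+4\eta+13\varphi)\eps\le(2+\theta)\eps .
\]

Finally, let $M_*$ be the supremum of $M$ over accurate calibrations. The probability of $E$ on $D$ is at most $(1-\frac\delta4)M_*+\frac\delta4$. By \eqref{eq:cond}, its probability on $D'$ is at least $(1-\frac\delta4)e^{-(2+\theta)\eps}(M_*-\frac\delta2)$. Combining the two bounds proves (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Fix an accurate calibration. We first show by induction that $W_t=J$ and $|\tau_t-\log Z_t|\le\frac12$ for all $t$. Assume this for the stages before $t$. By \eqref{eq:kappa},
\begin{equation}\label{eq:S}
S_t:=\sum_{|x|\le t}\frac{\pi_t(x)^2}{a(x)}\le1+e^{1/2}\kappa\le3\kappa .
\end{equation}
The values $a(y)$ over the descendants $y$ of $x$ at depth $j+1$ sum to $e^{-\tau_j}Z_j\pi_j(x)\le2\pi_j(x)$. Using $U\le Y$ in \eqref{eq:rec}, we get
\begin{equation}\label{eq:Y}
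Y(x)\le\mu Z_t\pi_t(x)+2r\sum_{j=|x|}^{t-1}\pi_j(x).
\end{equation}
In particular $F_t(\mu)\le\mu Z_t+2rL$.

For a lower bound, note that $U\le a$, so replacing $r$ by $0$ in \eqref{eq:rec} can only decrease $U$. When $r=0$ we have $Y(x)\le\mu Z_t\pi_t(x)$. Summing the inequality $U\ge Y-Y^2/a$ over all checkpoints and telescoping gives
\[
F_t(\mu)\ge\mu Z_t-(\mu Z_t)^2S_t .
\]

Let $u\in I_J$, and recall \eqref{eq:range}. If $\mu Z_t=\frac23e^u$, then $\widehat F_t(\mu)\le(\frac23+\frac16+\frac18)e^u<e^u$. If $\mu Z_t=\frac32e^u$, then $\widehat F_t(\mu)\ge(\frac32-\frac14-\frac18)e^u>e^u$. Hence $|z_t(u)-\log Z_t|\le\log\frac32<\frac12$ on $I_J$. Since $K-3J\eps=1$ and $\log Z_t\ge-H$, the induction is complete. The test now returns $\bot$ with probability $1-g(J)\le\delta/2$.

In the selection phase, $p/2\le\mu Z_L\le2p$. By \eqref{eq:Y}, the Cauchy--Schwarz inequality and \eqref{eq:S},
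\[
\E_\pi h\le\sum_{|x|\le L}\pi_L(x)\frac{Y(x)}{a(x)}\le2pS_L+2r\sum_{j=0}^{L-1}\sqrt{S_LS_j}\le12\kappa p .
\]
Since $f\ge1-Lr-(1+\varphi B)h$, it follows that $1-\E_\pi f\le13\kappa p(1+\varphi B)\le\alpha/2$. By Lemma~\ref{lem:law} and $f\le1$,
\[
\bar\nu(x)=\frac{\pi(x)f(x)}{\E_\pi f+\gamma/(\mu Z_L)}\ge\frac{\pi(x)f(x)}{1+\alpha/2}.
\]
So $\bar\nu$ is within total variation distance $\alpha$ of $\pi$. Inaccurate calibration and the test add at most $\delta/4+\delta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Every training step is preceded by an independent chance $r$ of an alarm. Each family and each challenge therefore takes at most $1/r$ steps in expectation. Calibration grows at most $Ln$ families. Selection grows at most $1/\gamma$ families in expectation, and each is followed by at most $\E R=\varphi B$ challenges in expectation. This gives the bound $Q$.

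To estimate $Q$, let $\Gamma=\eps+\log(1/\alpha)+\theta^{-1}\log(2/\delta)$, which is at least $\log2$. From \eqref{eq:par}, $K=O(\Gamma)$ and $1/\eta=O(1+1/\theta)$. Both $A$ and $\log B$ are thus $O((1+1/\theta)\Gamma)$, and
\[
1/p\le\kappa(1+\theta)\,e^{O((1+1/\theta)\Gamma)}.
\]
Substituting into $\gamma$, $r$, $\zeta$ and $n$, and using $L\le\kappa$, gives the stated estimate.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:approx}}

If two laws $P,P'$ satisfy the $(\eps,\delta_0)$-DP inequalities in both directions, there are laws $\widetilde P,\widetilde P'$ that satisfy \eqref{eq:dp} and are within total variation distance $\delta_0$ of $P,P'$ respectively. This follows from the reduction to randomized response in~\cite{KOV}. Theorem~\ref{thm:main}(a) applies to $\widetilde P,\widetilde P'$. It remains to show that replacing $P$ by $\widetilde P$ changes the output law by at most $Qe^H\delta_0$ in total variation.

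For $|x|<L$, let $\sigma(x)$ be the total variation distance between $P(\cdot\mid x)$ and $\widetilde P(\cdot\mid x)$, with $\sigma(x)=1$ if $\widetilde P(x)=0$. The triangle inequality gives $P(x)\sigma(x)\le\sum_{y:\,y^-=x}|P(y)-\widetilde P(y)|$. Summing over $x$,
\[
\sum_{|x|<L}P(x)\sigma(x)\le2L\delta_0 .
\]

Under $P$, a family takes at most $P(x)w(x)\le e^HP(x)$ steps from $x$ in expectation. Now consider a challenge. For a prefix $y$ of $x$, the challenged run passes through $y$ with probability at most $a(y)$, which bounds the expected number of particles at $y$. Regrowing from $y$ takes at most $P(x)w(x)/a(y)$ steps from $x$ in expectation. There are at most $L$ prefixes. Averaged over the preceding family, one challenge thus takes at most $Le^HP(x)$ steps from $x$.

Counting families and challenges as in the proof of part (c), the whole execution takes at most $rQ\cdot Le^HP(x)$ steps from $x$ in expectation. Couple each step optimally with the corresponding step of $\widetilde P$. The probability of any disagreement is at most $2L^2r\,Qe^H\delta_0$. Since $r\le p/(12L)$ and $p\le1/(27L)$, this is at most $Qe^H\delta_0$. The proofs of parts (b) and (c) did not use privacy. \qed

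\subsection{Proofs of the Negative Results}

\begin{proof}[Proof of Proposition~\ref{prop:leak}]
Group the stages into $L/2$ rounds of two. Let $c=(1-e^{-\eps})/2$ and let $M$ be a large integer.

The first stage of a round emits a sign $b$ and an independent uniform tag $i\in\{1,\dots,M\}$. It multiplies the fitness by $M^{i-M}$. The second stage declares the run alive or dead. A dead run has fitness $0$ and emits blanks from then on. Under $D$, the sign is uniform and the run stays alive with probability $1/2$. Under $D'$, the sign $b$ has probability $(1+cb)/2$ and the run stays alive with probability $1/(2(1+cb))\in[\frac13,1]$.

A round that ends alive has likelihood ratio $1$. A round that ends dead has likelihood ratio $1+2cb\in[e^{-\eps},e^{\eps}]$, and a run has at most one such round. So \eqref{eq:dp} holds, and the two targets are equal.

Take $M$ large in terms of $L$ and the distribution of $N$. Then, except with probability $1/L$, the first resampling of every round copies only the checkpoint with the unique largest tag. The sign of that checkpoint is independent of the tags. The population dies out with probability at most $L(2/3)^L$. Up to total variation distance $o(1)$, the output therefore contains $L/2$ independent signs, with mean $0$ under $D$ and mean $c$ under $D'$. Their average distinguishes the two cases with error $o(1)$.
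\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Stage $t$ emits a uniform bit $b_t$ and a flag $s_t\in\{0,1\}$. The fitness is the product of the flags so far.

For $z\in\{0,1\}^L$, let $P_z$ be the process with $s_t=\mathbf 1[b_{\le t}=z_{\le t}]$. Its target is a point mass at the run $x^z$ with bits $z$. Every inner sum in \eqref{eq:kappa} equals $2$, so its variance parameter is $2L$. Let $P_*$ be the process with $s_t=\mathbf 1[t\le T]$, where $T$ is uniform on $\{0,\dots,L\}$ and independent of the bits. Then
\[
P_z\le(L+1)P_*,\qquad\text{and}\qquad P_*(x)\le2^{-|x|}=P_z(x)\ \text{ whenever }P_z(x)>0 .
\]

Choose $z$ such that the tuner outputs $x^z$ on $P_*$ with probability at most $2^{-L}$. Let $c=1/(4Q)$ and $\overline P=(1-c)P_z+cP_*$. At any checkpoint with $P_z(x)>0$, a step of $\overline P$ differs from a step of $P_z$ with probability at most $cP_*(x)/\overline P(x)\le c$. On $P_z$ the tuner takes at most $Q$ steps in expectation and outputs $x^z$ with probability at least $1/2$. On $\overline P$ it therefore outputs $x^z$ with probability at least $1/4$.

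The ratio $\overline P/P_*$ lies in $[c,L+1]$. Let $\ell=\lceil\eps^{-1}\log((L+1)/c)\rceil$. For $0\le i\le\ell$, consider the law on complete runs proportional to $P_*\cdot(\overline P/P_*)^{i/\ell}$. These laws lead from $P_*$ to $\overline P$, and consecutive ones satisfy \eqref{eq:dp}. Each consecutive pair thus arises from an $\eps$-DP process on two neighboring datasets. Applying the privacy guarantee $\ell$ times gives
\[
\frac14\le e^{\ell k\eps}\Big(2^{-L}+\frac{\delta}{e^{k\eps}-1}\Big)
\le\big(4e^{\eps}(L+1)Q\big)^k\cdot2\max\Big\{2^{-L},\frac{\delta}{k\eps}\Big\}.
\]
Rearranging proves the theorem.
\end{proof}

\end{document}
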